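\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\EG}{\mathcal E(G)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}

\begin{document}

\title{Iterated Conditional Resampling Enforces Any Graphical Factorization of a Positive Distribution on Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classifier-based estimators of conditional mutual information (CMI) impose one conditional independence on a dataset by moving entries between rows that agree, or nearly agree, in the conditioning variables. It has been suggested that the same device can impose any factorization. For a non-chordal undirected graph, however, each resampling step disturbs the earlier ones, and the iteration has fixed points far from the desired distribution.

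We prove that, on finite alphabets, iterated resampling converges for every graph and every initial distribution, to a limit that is the same for all orders visiting each vertex infinitely often. If the initial distribution is positive, the limit is its maximum-likelihood projection onto the graphical model, and the divergence from the model is the sum of the CMIs removed along the way. Graphical factorizations are the only factorizations into potentials that can be fitted in this way. For arbitrary alphabets and densities bounded above and below, a variant with occasional restarts approximates the projection, on average over time, in a number of steps that does not depend on the alphabets. For $N$ variables on a graph of bounded degree, under a weak-dependence condition, $O(\log N)$ sweeps suffice without restarts, whatever the treewidth.
\end{abstract}

\section{Introduction}

Conditional mutual information is the divergence between a distribution and a factorized version of it:
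\begin{equation}\label{eq:cmi}
I(X;Y|Z)=\KL{p(x,y,z)}{p(x|z)p(y,z)}.
\end{equation}
A classifier can estimate a divergence if it is given samples from both arguments~\cite{ccmi}, but the data provide samples only from the first. Molavipour, Bassi, and Skoglund~\cite{mbs} obtain the second batch by their \emph{isolated $k$-NN} method, in which a row receives its $X$ entry from a row that is close in $Z$. A similar bootstrap was used for testing in~\cite{sen}. It is also asserted in~\cite{mbs}, without proof, that the technique can impose any more restrictive factorization on the samples. That would allow a whole model to be compared with the data, without fitting a density or computing a partition function. In this paper we determine which factorizations into potentials can be imposed, and how.

For a directed acyclic graph, the target $\prod_v p(x_v|x_{\mathrm{pa}(v)})$ can be sampled one variable at a time. The difficulty lies with an undirected graph $G$. There the target is the \emph{Markov projection} $p^*$, the product of clique potentials that minimizes $\KL{p}{p^*}$. Unless $G$ is chordal, $p^*$ is not a rational function of $p$~\cite{gms}, so no fixed finite sequence of resampling steps produces it. The classical way to compute $p^*$ is iterative proportional fitting, which converges by Csisz\'ar's theorem on iterated $I$-projections~\cite{csiszar}. Each of its steps needs a marginal of the current model, and standard exact methods for this take time exponential in the treewidth.

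Resampling suggests a different iteration. Choose a vertex $v_t$ and redraw that variable from its current conditional law given its neighbors $\partial v_t$:
\begin{equation}\label{eq:iter}
p_0=p,\qquad p_{t+1}(x)=p_t(x_{V\setminus v_t})\,p_t(x_{v_t}\,|\,x_{\partial v_t}).
\end{equation}
On a discrete dataset, this amounts to shuffling one column within groups of rows. The iteration is nonlinear, because the conditional laws are read from the current population. It is dual to proportional fitting, which keeps the factorization and corrects the clique marginals. Here the clique marginals are kept and the factorization is corrected.

For Gaussian distributions, the dual method is due to Wermuth and Scheidt~\cite{ws}, and its convergence was proved by Speed and Kiiveri~\cite{sk}. We know of no earlier convergence theorem for~\eqref{eq:iter} on general graphs outside that family. Gaussian entropy tends to $-\infty$ at singular covariances, so an iteration that increases entropy stays away from them. The general theory of iterated Bregman projections relies on compactness conditions of the same kind~\cite{bb}. Shannon entropy is finite on the boundary of the simplex, and that boundary contains distributions that satisfy all the conditional independences of $G$ but do not factorize~\cite{mouss,gms}. They are fixed points of~\eqref{eq:iter}. Related obstructions explain why simple swaps need not connect the contingency tables with given margins~\cite{ds,krs}. Nonlinear exchange dynamics have also been studied by Caputo and Sinclair~\cite{cs}, in a setting where the interactions are supplied to the algorithm and only the external fields are unknown.

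Our main result is that, on finite alphabets, a positive distribution never converges to one of these spurious fixed points. It converges to $p^*$, and~\eqref{eq:cmi} extends to every graph as
\begin{equation}\label{eq:series}
\KL{p}{p^*}=\sum_{t\ge0} I_{p_t}\big(X_{v_t};X_{V\setminus(\{v_t\}\cup\partial v_t)}\,\big|\,X_{\partial v_t}\big).
\end{equation}
The proof confines the trajectory to a polytope inside the open simplex. We claim no novelty for the geometric lemma behind this polytope (Lemma~\ref{lem:slopes}). Invariant regions of this kind were proposed by Craciun~\cite{craciun} for chemical reaction networks. We recall the formulation through minima of affine functions from recent work on the persistence of such networks, we believe a 2026 preprint by OpenAI, although we have not been able to check that reference. A complete proof is included.

Section~\ref{sec:prelim} defines the resampler and the projection. Section~\ref{sec:main} states the results for finite alphabets, for continuous variables, and for many weakly dependent variables. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:disc} discusses what remains open.

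\section{Preliminaries and Challenges}\label{sec:prelim}

Let $G$ be an undirected graph on $V=\{1,\dots,N\}$. The variable $X_v$ takes values in a standard Borel space $\X_v$. Densities on $\X=\prod_v\X_v$ are taken with respect to a product probability measure $\nu=\bigotimes_v\nu_v$. On finite alphabets, $\nu$ is uniform unless stated otherwise. The analysis of~\eqref{eq:iter} meets two challenges:
\begin{enumerate}
\item Entropy increases along the iteration, which forces the CMIs in~\eqref{eq:series} to tend to zero. This identifies the limit only if the iterates stay away from distributions with zeros.
\item On continuous alphabets, and when $N$ grows, finite-dimensional compactness gives no control.
\end{enumerate}

\emph{Notation:} A clique is any complete subset of $V$, including the empty set. We write $\bar v=\{v\}\cup\partial v$. For a density $q$, $q_A$ is its marginal on $A\subset V$ and $F(q)=\int q\log q\,d\nu$. We write $I_v(q)$ for $I(X_v;X_{V\setminus\bar v}|X_{\partial v})$ under $q$. Logarithms are natural, and $\TV$ is half the $L^1$ distance.

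\subsection{Resampling}

\begin{definition}\label{def:step}
Given disjoint sets $A,B,C$ with union $V$, a \emph{conditional resampling step} maps $q$ to $q_{A\cup B}\,q_{B\cup C}/q_B$, with $0/0=0$. The step at vertex $v$ is
\[
R_vq=q_{V\setminus v}\,q_{\bar v}/q_{\partial v}.
\]
A \emph{sweep} applies $R_1,\dots,R_N$ in this order.
\end{definition}

\begin{definition}\label{def:shuffle}
For a dataset of $n$ rows over finite alphabets, a \emph{shuffle at $v$} groups the rows by their values on $\partial v$ and permutes the entries of column $v$ uniformly and independently within each group. A sweep of shuffles does this for $v=1,\dots,N$.
\end{definition}

If the rows have empirical distribution $q$, then after a shuffle at $v$ their expected empirical distribution is $R_vq$. The empirical marginals on $V\setminus v$ and on $\bar v$ do not change.

\begin{lemma}\label{lem:basic}
The map $R_v$ preserves the marginals on $V\setminus v$ and $\bar v$, and hence on every clique. Moreover, $\|R_vq-R_vq'\|_1\le3\|q-q'\|_1$, and if $F(q)<\infty$ then
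\begin{equation}\label{eq:drop}
F(q)-F(R_vq)=\KL{q}{R_vq}=I_v(q).
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from the definition, and~\eqref{eq:drop} is the chain rule. Let $c,c'$ be the conditional densities of $X_v$ given $X_{\partial v}$ under $q,q'$. The distance $\|R_vq-R_vq'\|_1$ is at most
$\|(q_{V\setminus v}-q'_{V\setminus v})c\|_1+\|(q'_{\partial v}-q_{\partial v})c\|_1+\|q_{\partial v}c-q'_{\partial v}c'\|_1$,
and each term is at most $\|q-q'\|_1$.
\end{proof}

\subsection{The Markov projection}

\begin{definition}
The model $\EG$ consists of the densities whose logarithm is a sum of $\nu$-integrable functions $\psi_A(x_A)$ indexed by cliques. The \emph{Markov projection} of a bounded density $p$ is a member $p^*$ of $\EG$ with the same clique marginals as $p$.
\end{definition}

The integral of a sum of clique functions depends only on the clique marginals. Hence, if $p^*$ exists, then
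\[
\KL{p}{r}=\KL{p}{p^*}+\KL{p^*}{r},\qquad F(q)=\KL{q}{p^*}+F(p^*)
\]
for every $r\in\EG$ and every $q$ with the clique marginals of $p$. So $p^*$ is unique, and it is both the maximum-likelihood fit and the maximum-entropy density with those marginals.

We need the Hammersley--Clifford theorem and its usual proof~\cite{lauritzen}. For a function $g$ on $\X$ and $x,y\in\X$, M\"obius inversion gives
\begin{equation}\label{eq:mobius}
g(x)=\sum_{A\subset V}\psi^g_A(x_A,y),\qquad
\psi^g_A(x_A,y)=\sum_{B\subset A}(-1)^{|A\setminus B|}g(x_B,y_{V\setminus B}).
\end{equation}
If $x$ and $y$ are independent with law $\nu$, every argument of $g$ in~\eqref{eq:mobius} has law $\nu$.

\begin{lemma}\label{lem:hc}
Let $q>0$ almost everywhere. If $A$ contains nonadjacent vertices $u,v$, then $\psi_A^{\log R_vq}=0$ almost everywhere. Consequently, if $\log q\in L^1(\nu)$ and $R_vq=q$ for all $v$, then $q\in\EG$.
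\end{lemma}
\begin{proof}
The function $\log R_vq$ is the sum of a function free of $x_v$ and a function free of $x_u$. The alternating sum annihilates both. For the second claim, apply~\eqref{eq:mobius} to $\log q$ and fix a typical $y$, using Fubini's theorem.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Convergence on finite alphabets}

We begin with a counterpart of Csisz\'ar's theorem for maximum-likelihood fits. Let $\mu$ be a positive probability vector in $\mathbb R^m$, and let $W$ be a linear space of vectors whose coordinates sum to zero. For a positive probability vector $x$, let $P_Wx$ minimize $\KL{\cdot}{\mu}$ over the probability vectors in $x+W$. It is the unique positive point $y\in x+W$ with $\log(y/\mu)\perp W$, and it depends smoothly on $x$ by the implicit function theorem. Equivalently, $P_Wx$ is the maximum-likelihood fit to $x$ in the exponential family $\{y:\log(y/\mu)\perp W\}$.

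\begin{proposition}\label{prop:dual}
Let $W_1,\dots,W_k$ be such spaces, with sum $W$. Let $x_0$ be positive and $x_{t+1}=P_{W_{i_t}}x_t$, where every index occurs infinitely often. Then $x_t\to P_Wx_0$. In cyclic order the convergence is geometric.
\end{proposition}
\begin{proof}See Appendix~\ref{app:dual}.\end{proof}

\begin{theorem}\label{th:finite}
Let the alphabets be finite, let $G$ and $p$ be arbitrary, and suppose that every vertex occurs infinitely often in $(v_t)$. Then the iterates~\eqref{eq:iter} converge to a distribution $p_\infty$ that does not depend on $(v_t)$. It is fixed by every $R_v$, and
\[
\KL{p}{p_\infty}=\sum_{t\ge0}I_{v_t}(p_t).
\]
If $p$, or any later iterate, is positive, then $p_\infty=p^*$. Under repeated sweeps the convergence is geometric, with constants that depend on $p$ and $G$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:finite}, which also proves the next three corollaries.\end{proof}

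The first corollary gives the exact scope of the assertion in~\cite{mbs} for factorizations into potentials.

\begin{corollary}\label{cor:scope}
Let each alphabet be finite with at least two letters. Let $\mathcal H$ be a family of sets covering $V$, and let $G$ join two vertices when they lie in a common member of $\mathcal H$. The following are equivalent.
\begin{enumerate}
\item Some fixed sequence of conditional resampling steps converges, from every positive $p$, to its maximum-likelihood fit of the form $\prod_{H\in\mathcal H}\phi_H(x_H)$.
\item Every clique of $G$ is contained in a member of $\mathcal H$.
\end{enumerate}
\end{corollary}

The second concerns an actual dataset.

\begin{corollary}\label{cor:data}
Let $p$ be positive on finite alphabets. There is a constant $c$, depending on $p$ and $G$, such that after $\lceil c\log n\rceil$ sweeps of shuffles applied to $n$ i.i.d.\ rows from $p$, the empirical distribution $\hat q$ satisfies $\TV(\hat q,p^*)=O_P(n^{-1/2})$.
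\end{corollary}

The third treats continuous data by regarding two values as neighbors when they share a cell. It needs no bounds on the density.

\begin{corollary}\label{cor:cells}
Let $P$ be a distribution on $\X$, let $\nu$ be the product of its marginals, and suppose that $\KL{P}{\nu}<\infty$. Take nested finite partitions of each $\X_v$ that generate its Borel sets, such that every product cell has positive $P$-probability. Let $P^*_\ell$ be the limit of~\eqref{eq:iter} for the $\ell$th quantization of $P$, spread within each cell according to $\nu$. As $\ell\to\infty$, $P^*_\ell$ converges in total variation to the unique minimizer of $\KL{\cdot}{\nu}$ among distributions with the clique marginals of $P$.
\end{corollary}

\subsection{Continuous variables and nearest neighbors}

The number of steps needed in Corollary~\ref{cor:cells} may grow with the resolution. To remove this dependence, we replace a small fraction of the population by original data at each step. We use density bounds like those in~\cite[Assumption~2]{mbs}.

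\begin{assumption}\label{as:bounded}
There are constants $0<\alpha<1<\beta$ such that $\alpha\le p\le\beta$.
\end{assumption}

For a horizon $T\ge2$, define \emph{resampling with restarts} by
\begin{equation}\label{eq:restart}
p_0=p,\qquad p_{t+1}=\Big(1-\frac1T\Big)\frac1N\sum_{v\in V}R_vp_t+\frac1T\,p.
\end{equation}

\begin{theorem}\label{th:cont}
Under Assumption~\ref{as:bounded}, $p^*$ exists. For every $\epsilon>0$ there is a $T_0$, depending only on $\epsilon,N,\alpha,\beta$, such that for $T\ge T_0$ the iterates~\eqref{eq:restart} satisfy
\[
\frac1T\sum_{t=0}^{T-1}\|p_t-p^*\|_1\le\epsilon .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:cont}, which also proves Corollary~\ref{cor:nn}.\end{proof}

No smoothness is assumed, and $T_0$ does not depend on the dimensions of the variables. The iteration can be carried out with the sampler of~\cite{mbs}, using one isolated row and one neighbor. A \emph{level-$0$ row} is a data row. With probability $1/T$, a level-$(t+1)$ row is a fresh data row. Otherwise, generate $1+n_t$ independent level-$t$ rows, isolate the first, and choose $v$ uniformly. Replace entry $v$ of the isolated row by that of its nearest neighbor, in the coordinates $\partial v$, among the other $n_t$ rows. If $\partial v$ is empty, use the second row.

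\begin{corollary}\label{cor:nn}
Let Assumption~\ref{as:bounded} hold, with each $\nu_v$ an absolutely continuous distribution on a Euclidean space, and let $T\ge T_0$. There are pool sizes $n_0,\dots,n_{T-2}$, which may depend on $p$, such that a row whose level is uniform on $\{0,\dots,T-1\}$ has law within total variation $\epsilon$ of $p^*$.
\end{corollary}

\subsection{Many weakly dependent variables}

In this subsection $\nu$ is the product of the one-variable marginals of $p$. Let $E_v$ denote integration over $x_v$ against $\nu_v$. The Hoeffding components of a bounded function $q$ are
\[
q^{[A]}=\prod_{v\in A}(\mathrm{Id}-E_v)\prod_{v\notin A}E_v\,q,
\]
so that $q_A=\sum_{C\subset A}q^{[C]}$. For $K\ge2$, put $\|q\|_{(K)}=\max_{A\ne\emptyset}K^{-|A|}\|q^{[A]}\|_\infty$.

\begin{assumption}\label{as:weak}
The graph has maximum degree at most $\Delta$, and $p$ is a bounded density with $\|p\|_{(K)}\le1/(24\Gamma^2)$, where $K\ge2$ and $\Gamma=(1+K)^{\Delta+1}$.
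\end{assumption}

\begin{theorem}\label{th:weak}
Let Assumption~\ref{as:weak} hold.
\begin{enumerate}
\item On arbitrary alphabets, $p^*$ exists. The density $q$ obtained from $p$ by $s$ sweeps, without restarts, satisfies $\TV(q_A,p^*_A)\le|A|2^{-s}$ for all $A\subset V$.
\item Suppose that the alphabets are finite, every letter has marginal probability at least $a$, and $K=2/a$. Let $0<\epsilon\le1/(48\Gamma^2)$, and apply $s$ sweeps of shuffles to $n$ i.i.d.\ rows from $p$. With probability at least $1-4(sN+1)(N/a)e^{-n\epsilon^2/8}$, the empirical distribution satisfies
\[
\TV(\hat q_A,p^*_A)\le(1+K)^{|A|}\epsilon+|A|2^{-s}\quad\text{for all }A\subset V.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:weak}.\end{proof}

\begin{remark}
Thus $\lceil\log_2(N/\delta)\rceil$ sweeps bring the joint law within $\delta$ of $p^*$, even on an expander. For fixed $\Delta$, $a$, and accuracy, $O(\log N)$ rows recover all marginals of a fixed order. In part~2, $\|p^{[A]}\|_\infty\le a^{-|A|}$ always holds. Assumption~\ref{as:weak} then restricts only the marginals of at most $\log_2(24\Gamma^2)$ variables, and $p$ may have zeros.
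\end{remark}

\section{Examples}\label{sec:ex}

Both examples use the cycle with edges $12,23,34,41$, the smallest non-chordal graph.

\subsection{An explicit trajectory}

Let $p$ be positive on $\{-1,1\}^4$ and invariant under $x\mapsto-x$, with correlation $\rho\neq0$ on each edge. Write $a=\mathbb E[X_1X_3]$ and $b=\mathbb E[X_2X_4]$. Given $(X_2,X_4)$, both $X_1$ and $X_3$ have mean $\rho(X_2+X_4)/(1+b)$. Hence $R_1$ and $R_2$ act by
\[
a\leftarrow\frac{2\rho^2}{1+b},\qquad b\leftarrow\frac{2\rho^2}{1+a},
\]
respectively. Alternating them evaluates a continued fraction with limit $(\sqrt{1+8\rho^2}-1)/2$. This is the correlation between opposite vertices in the fitted Ising model. The square root shows directly why finitely many steps cannot suffice.

\subsection{Small CMIs with a large lack of fit}

The following example is in the spirit of~\cite{mouss}. Let $X_2,X_4$ be independent and uniform modulo $3$, and put $X_1=X_2+X_4$ and $X_3=X_2+2X_4$. Call this distribution $q$. Any two variables are independent and determine the others. So every $I_v(q)$ vanishes and $q$ is fixed by resampling. Yet its Markov projection is the uniform distribution $u$, and $\KL{q}{u}=2\log3$. Positivity therefore cannot be dropped from the identification $p_\infty=p^*$.

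Now take $p=(1-\delta)q+\delta u$ with $\delta>0$. As $\delta\to0$, all four CMIs tend to zero, so comparing them with any fixed positive threshold eventually accepts the graph. By Theorem~\ref{th:finite}, resampling nevertheless carries $p$ to $u$, and the series~\eqref{eq:series} sums to $2\log3-o(1)$. Lemma~\ref{lem:basic} gives $\TV(p_t,q)\le3^t\delta$, so the escape takes at least order $\log(1/\delta)$ steps. The constants in Theorem~\ref{th:finite} must therefore depend on $p$.

\section{Discussion and Final Remarks}\label{sec:disc}

The operation introduced to estimate one CMI is enough to fit any undirected graphical model to a positive distribution on finite alphabets. The original and resampled datasets then supply the two batches that a classifier needs to estimate the divergence from the model. The second example shows that this divergence can be large when all the local CMIs are small. Factorizations that are not graphical, such as three pairwise potentials on a triangle, require a different operation.

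We have not proved that the unquantized iteration without restarts converges for every continuous density satisfying Assumption~\ref{as:bounded}. Theorem~\ref{th:weak} establishes this only under weak dependence, with a threshold that is exponentially small in the degree. Outside that regime our bounds are qualitative: the proof of Theorem~\ref{th:cont} gives an impractically large $T_0$, and Corollary~\ref{cor:nn} does not bound the pool sizes. It would be useful to know whether few sweeps suffice for strongly dependent data when $p$ has conditional probabilities bounded below and the Gibbs sampler for $p^*$ mixes rapidly.

\appendices

\section{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

\subsection{Preliminaries}

For $0<h<1$ and $w\in\mathbb R^m$, write $h^w=(h^{w_1},\dots,h^{w_m})$.

\begin{lemma}\label{lem:slopes}
Let $\tau:[0,1]^m\to(0,\infty)$ be any function. There are a finite set $\A\subset[0,1]^m$ containing $0$, and functions $c_r(h)$ for $r\in\A$, with $c_0=0$ and $c_r(h)\to0$ as $h\to0$, such that the following holds for all sufficiently small $h$. For every $w\in[0,1]^m$, each $r\in\A$ that minimizes $r\cdot h^w+c_r(h)$ satisfies $\|w-r\|_\infty<\tau(r)$.
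\end{lemma}
\begin{proof}
We work with all boxes $[a,1]^m$, $0\le a\le1$, and all positive functions $\tau$ on them. A \emph{family} is a finite set of slopes $r$ in the box, with offsets $c_r(h)=O(h^{a+\gamma})$ for some $\gamma>0$, which contains the corner $(a,\dots,a)$ with offset zero. A slope is \emph{active} at $(w,h)$ if it minimizes $r\cdot h^w+c_r(h)$. The family is \emph{accurate at $w$} if there are a neighborhood $U\subset\mathbb R^m$ of $w$ and an $h_0>0$ such that
\[
w'\in U,\quad h<h_0,\quad r\text{ active at }(w',h)\quad\Longrightarrow\quad\|w'-r\|_\infty<\tau(r).
\]
The set of points at which a family is accurate is open. Put $L_t=\{w\in[t,1]^m:\min_iw_i=t\}$. We prove two statements by induction on $m$.
\begin{itemize}
\item[] $(B_m)$ There is a family with slopes in $L_a$ that is accurate on $L_a$.
\item[] $(E_m)$ Every such family can be enlarged, by adding slopes in $(a,1]^m$ and keeping the old offsets, to a family that is accurate on $[a,1]^m$.
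\end{itemize}
Taking $a=0$ and using compactness of the box then proves the lemma. Both statements are trivial for $a=1$, so assume $a<1$.

\emph{Step 1: $(E_k)$ for all $k<m$ implies $(B_m)$.}
For $I\subset\{1,\dots,m\}$, identify $[a,1]^I$ with the face on which all coordinates outside $I$ equal $a$. For each proper subset $I$, in order of increasing size, we construct a family $\A_I$ that is accurate on this face as a family in $\mathbb R^I$. It will consist of
\[
\mathcal B_I=\bigcup_{J\subsetneq I}\A_J
\]
and of new slopes $r$ with $\{i:r_i>a\}=I$. Start with $\A_\emptyset=\{(a,\dots,a)\}$. By construction, for $J\subsetneq I$, the slopes of $\mathcal B_I$ on the face $J$ are exactly those of $\A_J$.

We claim that $\mathcal B_I$ is accurate at every $w\in[a,1]^I$ with $\min_{i\in I}w_i=a$. Let $J=\{i\in I:w_i>a\}$, and choose one $\gamma$ that works for all offsets in $\mathcal B_I$. If $r_i>a$ for some $i\in I\setminus J$, the value of $r$ at $(w',h)$ exceeds that of the corner by at least
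\[
(r_i-a)h^{w'_i}-O(h^{a+\gamma}).
\]
This is positive when $w'_i<a+\gamma/2$ and $h$ is small. So the slopes that are active near $w$ belong to $\A_J$. All slopes of $\A_J$ agree outside $J$, so these slopes are also active for $\A_J$ in $\mathbb R^J$. Accuracy of $\A_J$ gives the required bound on the coordinates in $J$. On $I\setminus J$ we have $r_i=w_i=a$, and it suffices to shrink the neighborhood below the finitely many tolerances $\tau(r)$. This proves the claim.

For a proper subset $I$, statement $(E_{|I|})$ now extends $\mathcal B_I$ to $\A_I$. For $I=\{1,\dots,m\}$, the claim is $(B_m)$.

\emph{Step 2: $(B_m)$ implies $(E_m)$.}
Let $\A^a$ be the given family. For $t\in(a,1]$, let $\A^t$ be given by $(B_m)$ on $[t,1]^m$. Every $w\in[a,1]^m$ is within sup-distance $|\min_iw_i-t|$ of the compact set $L_t$. So for each $t\in[a,1]$ there is a $\delta_t>0$ such that $\A^t$ has offsets $O(h^{t+\delta_t})$ and is accurate at every $w\in[a,1]^m$ with $|\min_iw_i-t|<\delta_t$.

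There is a chain $a=t_0<\dots<t_k=1$ with $t_j-t_{j-1}<\delta_{t_{j-1}}+\delta_{t_j}$. Indeed, the supremum of the points reachable by such chains is itself reachable, and it could be exceeded if it were below $1$. Choose $u_j\in(t_{j-1},t_j)$ with $u_j-t_{j-1}<\delta_{t_{j-1}}$ and $t_j-u_j<\delta_{t_j}$, and put $u_0=a$, $u_{k+1}=1$.

Take the union of the groups $\A^{t_j}$, subtracting $\sum_{i=1}^jh^{u_i}$ from every offset in group $j$. The groups are disjoint. The new slopes lie in $(a,1]^m$, and their offsets are $O(h^{u_1})$ with $u_1>a$. Group $j$ contains the slope $(t_j,\dots,t_j)$, and all its slopes dominate that one coordinatewise. Its minimum is therefore
\[
\varphi_j(w,h)=t_j\sum_{l=1}^mh^{w_l}-\sum_{i=1}^jh^{u_i}+O(h^{t_j+\delta_{t_j}}),
\]
uniformly in $w$. It follows that
\[
\varphi_j-\varphi_{j-1}=(t_j-t_{j-1})\sum_{l=1}^mh^{w_l}-(1+o(1))h^{u_j}.
\]
For small $h$, this is positive near any $w$ with $\min_lw_l<u_j$ and negative near any $w$ with $\min_lw_l>u_j$. Hence group $j$ can contain an active slope near $w\in[a,1]^m$ only if $u_j\le\min_lw_l\le u_{j+1}$. In that case $\A^{t_j}$ is accurate at $w$. A slope that is active in the union is active in its own group, so the union is accurate at $w$.
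\end{proof}

\begin{lemma}\label{lem:trap}
There is a compact set $\mathcal K$ of positive probability vectors that contains $x_0$ and is mapped into itself by every $P_{W_i}$.
\end{lemma}
\begin{proof}
Let $\mathcal R$ consist of a basis of each $W_i$, together with the negatives of these vectors. Apply Lemma~\ref{lem:slopes} with
\[
\tau(r)=\min\Big(\Big\{\frac12\Big\}\cup\Big\{\frac{|z\cdot r|}{2\|z\|_1}:z\in\mathcal R,\ z\cdot r\ne0\Big\}\Big).
\]
For small $h$, let $\mathcal K$ be the set of probability vectors $x$ such that $x_l\ge h$ for all $l$ and $r\cdot x+c_r(h)\ge0$ for all $r\in\A$. It contains $x_0$, because $r\cdot x_0>0$ for $r\ne0$ and the offsets tend to zero.

Let $x=h^w\in\mathcal K$, so that $w\in[0,1]^m$. The slope $0$ is active at $(w,h)$. Hence $x_l>\sqrt h$ for all $l$, and the constraints $x_l\ge h$ are slack. If the constraint of a slope $r$ is tight, then $r$ is active too. If in addition $z\in\mathcal R$ and $z\cdot r<0$, then $z\cdot w\le z\cdot r/2$, and so
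\[
z\cdot\log(x/\mu)\ge\tfrac12|z\cdot r|\log(1/h)-z\cdot\log\mu>0,
\]
provided that $h$ is small enough for the finitely many pairs $(z,r)$. We conclude that
\begin{equation}\label{eq:inward}
x\in\mathcal K,\quad z\in\mathcal R,\quad z\cdot\log(x/\mu)<0\quad\Longrightarrow\quad x+\delta z\in\mathcal K\text{ for small }\delta>0.
\end{equation}

Given $x\in\mathcal K$, let $y$ minimize $\KL{\cdot}{\mu}$ over $\mathcal K\cap(x+W_i)$. The derivative of this function at $y$ in the direction $z\in W_i$ is $z\cdot\log(y/\mu)$. By~\eqref{eq:inward}, it cannot be negative for $z\in\mathcal R\cap W_i$. That set is symmetric and spans $W_i$, so $\log(y/\mu)\perp W_i$. Therefore $P_{W_i}x=y\in\mathcal K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dual}}

With Lemma~\ref{lem:trap} available, the argument is the standard one for Bregman projections~\cite{bb}. If $y$ is positive and $P_{W_i}y=y$, then
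\begin{equation}\label{eq:pyth}
\KL{x}{y}=\KL{x}{P_{W_i}x}+\KL{P_{W_i}x}{y}.
\end{equation}
Taking $y=\mu$ shows that $\sum_t\KL{x_t}{x_{t+1}}<\infty$, so $x_{t+1}-x_t\to0$. By Lemma~\ref{lem:trap}, some subsequence $x_{t_j}$ converges to a positive $y\in x_0+W$.

Let $J=\{i:P_{W_i}y=y\}$, and suppose that some index is missing from $J$. Let $s_j$ be the first time $s\ge t_j$ with $i_s\notin J$. By~\eqref{eq:pyth}, $\KL{x_{s_j}}{y}\le\KL{x_{t_j}}{y}\to0$. Along a subsequence, $i_{s_j}$ equals a fixed $i\notin J$. Then $x_{s_j+1}-x_{s_j}\to P_{W_i}y-y\ne0$, a contradiction. So $\log(y/\mu)\perp W$ and $y=P_Wx_0$. By~\eqref{eq:pyth}, $\KL{x_t}{y}$ is nonincreasing, and the whole sequence converges.

For the rate, use the inner product $\langle z,z'\rangle=\sum_lz_lz'_l/y_l$. Differentiating the conditions that characterize $P_{W_i}$ shows that its derivative at $y$ is the orthogonal projection onto the orthogonal complement of $W_i$. A vector whose length is preserved by the product of these $k$ projections is orthogonal to every $W_i$. Thus the derivative of a full cycle at $y$, restricted to $W$, has norm less than one. Since $x_t-y\in W$ and $x_t\to y$, the convergence is geometric.\hfill$\square$

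\section{Proofs of Theorem~\ref{th:finite} and Corollaries~\ref{cor:scope}--\ref{cor:cells}}\label{app:finite}

\subsection{Theorem~\ref{th:finite}}

Call $S\subset\X$ \emph{closed} if, whenever $x,y\in S$ agree on $\partial v$, the point $(y_v,x_{V\setminus v})$ is in $S$. The support of $R_vq$ consists exactly of the points formed in this way from the support of $q$, and it contains that support. Every vertex recurs and $\X$ is finite. Hence the support of $p_t$ eventually equals the smallest closed set $S$ containing the support of $p$.

Let $W_v\subset\mathbb R^S$ consist of the vectors with zero marginals on $V\setminus v$ and on $\bar v$. Put $W=\sum_vW_v$, and let $\mu$ be uniform on $S$. For every probability vector $q$ supported in $S$, we have $R_vq-q\in W_v$. If $q$ is positive on $S$, then $\log R_vq$ is, on $S$, a function of $x_{V\setminus v}$ plus a function of $x_{\bar v}$. It is thus orthogonal to $W_v$, and $R_vq=P_{W_v}q$.

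Proposition~\ref{prop:dual} now gives convergence, geometric under sweeps, to the probability vector of maximum entropy in $p+W$. This vector is fixed by all $R_v$ and does not depend on the order. Since $\log p_\infty\perp W$, summing~\eqref{eq:drop} gives
\[
\sum_tI_{v_t}(p_t)=F(p)-F(p_\infty)=\KL{p}{p_\infty}.
\]
If some iterate is positive, then $S=\X$ and $p_\infty$ is positive. By Lemmas~\ref{lem:basic} and~\ref{lem:hc}, it has the clique marginals of $p$ and belongs to $\EG$. So $p_\infty=p^*$.\hfill$\square$

\subsection{Corollary~\ref{cor:scope}}

Under the second condition, the positive distributions that factorize over $\mathcal H$ form $\EG$, and Theorem~\ref{th:finite} applies.

Conversely, suppose that a sequence as in the first condition exists, and start it from a positive $p$ that already factorizes over $\mathcal H$. The limit is $p$. A conditional resampling step strictly increases the entropy of any distribution that it changes, so every step in the sequence fixes $p$.

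Choose nonzero functions $\sigma_v:\X_v\to[-1,1]$ with $\nu_v$-mean zero. For an edge $uv$, the density $1+\frac12\sigma_u\sigma_v$ factorizes over $\mathcal H$. It is changed by any step with $u\in A$ and $v\in C$, in the notation of Definition~\ref{def:step}. So no step in the sequence has an edge between $A$ and $C$, and all steps preserve all clique marginals.

Suppose that a clique $Q$ lies in no member of $\mathcal H$. The density $1+\frac12\prod_{v\in Q}\sigma_v$ has uniform marginals on all members of $\mathcal H$, so its maximum-likelihood fit is uniform. Its marginal on $Q$ is not uniform and is preserved by the sequence. This is a contradiction.\hfill$\square$

\subsection{Corollary~\ref{cor:data}}

We use the following standard bound here and in Appendix~\ref{app:weak}. Let $Z$ be the average over the rows, after a shuffle, of a function bounded in absolute value by $b$. Exchanging two entries of the column changes $Z$ by at most $4b/n$. Revealing the permutations one row at a time and applying Azuma's inequality gives, conditionally on the dataset before the shuffle,
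\begin{equation}\label{eq:azuma}
\mathbb P(|Z-\mathbb EZ|>b\lambda)\le2e^{-n\lambda^2/32}.
\end{equation}
By Hoeffding's inequality, the same bound holds for an average over i.i.d.\ rows.

Let $\Theta$ be the sweep map, and let $\hat q_s$ be the empirical distribution after $s$ sweeps of shuffles. By~\eqref{eq:azuma} and Lemma~\ref{lem:basic}, $\hat q_s=\Theta\hat q_{s-1}+\xi_s$, where $\xi_s\in W$ and $\mathbb E\|\xi_s\|=O(n^{-1/2})$ uniformly in $s$. Here we use the norm from the end of Appendix~\ref{app:dual}, with $y=p^*$. With probability tending to one, $\hat q_0$ is positive. Then $\hat p^*=P_W\hat q_0$ is fixed by $\Theta$, and smoothness of $P_W$ gives $\|\hat p^*-p^*\|=O_P(n^{-1/2})$.

Choose $\delta>0$ and $\theta\in(0,1)$ such that the derivative of $\Theta$ on $W$ has norm at most $\theta$ throughout the ball of radius $2\delta$ about $p^*$. By Theorem~\ref{th:finite}, there is an $s_0$ with $\|\Theta^{s_0}p-p^*\|<\delta/4$. With probability tending to one,
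\[
\|\hat p^*-p^*\|<\delta,\qquad\|\hat q_{s_0}-\hat p^*\|<\delta/2,\qquad\sum_{s\le\lceil c\log n\rceil}\|\xi_s\|<\delta/2 .
\]
Since $\hat q_s-\hat p^*\in W$, induction on this event gives
\[
\|\hat q_s-\hat p^*\|\le\theta^{s-s_0}\delta/2+\sum_{j=s_0+1}^s\theta^{s-j}\|\xi_j\|<\delta
\]
for $s_0\le s\le\lceil c\log n\rceil$. Take $c=1/\log(1/\theta)$. At the final time the middle expression has expectation $O(n^{-1/2})$.\hfill$\square$

\subsection{Corollary~\ref{cor:cells}}

By Theorem~\ref{th:finite}, $\log(dP^*_\ell/d\nu)$ is a sum of functions of the quantized cliques. Hence
\[
\KL{Q}{\nu}=\KL{Q}{P^*_\ell}+\KL{P^*_\ell}{\nu}
\]
whenever $Q$ has the same clique marginals as $P$ at resolution $\ell$. Taking $Q=P^*_k$ with $k>\ell$, and then $Q=P$, shows that $\KL{P^*_\ell}{\nu}$ is nondecreasing and bounded. By the same identity and Pinsker's inequality, $(P^*_\ell)$ is Cauchy in total variation. Its limit $P^*$ has the clique marginals of $P$, because the partitions generate the Borel sets. For every $Q$ with these marginals, lower semicontinuity gives $\KL{P^*}{\nu}\le\lim_\ell\KL{P^*_\ell}{\nu}\le\KL{Q}{\nu}$. Uniqueness follows from strict convexity.\hfill$\square$

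\section{Proofs of Theorem~\ref{th:cont} and Corollary~\ref{cor:nn}}\label{app:cont}

Write $J(q)=\sum_vI_v(q)$. We first show that a bound on $\int|\log q|\,d\nu$ can replace the invariant set of Lemma~\ref{lem:trap}. The proof clips the clique potentials, a device familiar from entropic optimal transport. We then show that restarts supply the required bound.

\subsection{Preliminaries}

\begin{lemma}\label{lem:stable}
For all $\epsilon,L>0$ there is a $\kappa>0$, depending only on $\epsilon,L,N,\beta$, with the following property. Let $q,q'$ have the clique marginals of a density bounded by $\beta$. Suppose that each satisfies $F\le\log\beta$ and $J\le\kappa$, and has a logarithm of $L^1(\nu)$ norm at most $L$. Then $\|q-q'\|_1\le\epsilon$.
\end{lemma}
\begin{proof}
All limits below are taken as $\kappa\to0$, and are uniform over the spaces and densities for fixed $L,N,\beta$. Pinsker's inequality gives $\|q-R_vq\|_1\le\sqrt{2\kappa}$. Also $\nu(q<e^{-M})\le L/M$ for every $M>0$. Together these imply that $\log q-\log R_vq\to0$ in $\nu$-probability. The same holds for $q'$.

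Apply~\eqref{eq:mobius} to $g=\log(q/q')$. By Lemma~\ref{lem:hc}, the sum of the terms indexed by non-cliques tends to zero in $\nu\otimes\nu$-probability. The $L^1(\nu\otimes\nu)$ norms of all the terms sum to at most $2\cdot3^NL$. By Markov's inequality we can fix $y$ so that, with $\psi_A=\psi^g_A(\cdot,y)$ and sums taken over cliques,
\[
\sum_A\|\psi_A\|_1\le C:=6\cdot3^NL,\qquad\nu(B_1)\le\zeta,\qquad B_1=\Big\{\Big|g-\sum_A\psi_A\Big|>\zeta\Big\},
\]
where $\zeta=o(1)$. Data processing for $F(q)$ and $F(q')$ gives
\[
\int_{B_1}(q+q')\,d\nu\le\frac{2\log(2\beta)}{\log(1/\zeta)}=o(1).
\]

Fix $M_0>1$. Since $\int_1^{M_0}\sum_A\nu(|\psi_A|>M)\,dM\le C$, some $M\in[1,M_0]$ satisfies $\sum_A\nu(|\psi_A|>M)\le C/(M\log M_0)$. Let $B_2=\bigcup_A\{|\psi_A|>M\}$. Each set in this union depends on a single clique, and the clique marginals are bounded by $\beta$. Therefore
\[
\int_{B_2}(q+q')\,d\nu\le\frac{2\beta C}{M\log M_0}.
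\]

Let $\Psi$ be the sum of the $\psi_A$ after each is clipped to $[-M,M]$. Then $|\Psi|\le2^NM$, and $\int(q-q')\Psi\,d\nu=0$ because the clique marginals agree. Outside $B=B_1\cup B_2$ we have $|g-\Psi|\le\zeta$. Hence
\[
\int_{B^c}(q-q')\log\frac q{q'}\,d\nu\le2\zeta+2^NM\int_B(q+q')\,d\nu\le o(1)M_0+\frac{2^{N+1}\beta C}{\log M_0}.
\]
Finally, $(q-q')\log(q/q')\ge(q-q')^2/(q+q')$, so the Cauchy--Schwarz inequality gives
\[
\|q-q'\|_1\le\int_B(q+q')\,d\nu+\Big(2\int_{B^c}(q-q')\log\frac q{q'}\,d\nu\Big)^{1/2}.
\]
Choose $M_0$ large and then $\kappa$ small.
\end{proof}

\subsection{Theorem~\ref{th:cont}}

All the iterates have the clique marginals of $p$. For a mixture $q=\sum_j\lambda_jq_j$, we have $\sum_j\lambda_jF(q_j)=F(q)+\sum_j\lambda_j\KL{q_j}{q}$. Apply this to~\eqref{eq:restart}, keep only the divergence term of the component $p$, and use~\eqref{eq:drop}:
\[
F(p_{t+1})+\frac1T\KL{p}{p_{t+1}}\le\Big(1-\frac1T\Big)\Big(F(p_t)-\frac{J(p_t)}N\Big)+\frac1TF(p).
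\]
By induction, $0\le F(p_t)\le F(p)\le\log\beta$. Summing over $t<T$, and using $\KL{p}{p_0}=0$, yields
\begin{equation}\label{eq:avg}
\frac1T\sum_{t<T}J(p_t)\le\frac{4N\log\beta}T,\qquad\frac1T\sum_{t<T}\KL{p}{p_t}\le2\log\beta.
\end{equation}
The second bound does not depend on $T$, although the restart probability tends to zero. It controls the logarithm of the iterates. Indeed, $\int p(\log q)_-\,d\nu\le\KL{p}{q}+\int p(\log q)_+\,d\nu$ and $(\log q)_+\le q$, so
\begin{equation}\label{eq:logbound}
\|\log q\|_1\le1+\frac{\beta+\KL{p}{q}}\alpha .
\end{equation}

By~\eqref{eq:avg}, for every $T$ some iterate $q^T$ satisfies $J(q^T)\le12N(\log\beta)/T$ and $\KL{p}{q^T}\le6\log\beta$. By~\eqref{eq:logbound} and Lemma~\ref{lem:stable}, the sequence $(q^T)$ is Cauchy in $L^1$. Its limit $q$ has the clique marginals of $p$. By Lemma~\ref{lem:basic} and Pinsker's inequality, it is fixed by every $R_v$. Lower semicontinuity gives $F(q)\le\log\beta$ and $\KL{p}{q}\le6\log\beta$. So $\log q$ is integrable, and Lemma~\ref{lem:hc} shows that $q=p^*$.

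Let $0<\epsilon<1$. By~\eqref{eq:avg}, all but a fraction $\epsilon$ of the times $t<T$ satisfy both $J(p_t)\le8N(\log\beta)/(\epsilon T)$ and $\KL{p}{p_t}\le4(\log\beta)/\epsilon$. For these times, Lemma~\ref{lem:stable} applies to $p_t$ and $p^*$ with $L=1+(\beta+6\epsilon^{-1}\log\beta)/\alpha$, once $T$ exceeds a number that depends only on $\epsilon,N,\alpha,\beta$. The average distance is then at most $3\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof.\hfill$\square$

\subsection{Corollary~\ref{cor:nn}}

Consider a nearest-neighbor step at $v$ with $n+1$ independent rows of density $q$. It is exact if $\partial v$ is empty. Otherwise, let $Z$ and $Z'$ be the $\partial v$-coordinates of the isolated row and of its nearest neighbor. The output law is within $\mathbb E\,\TV(q(\cdot|Z),q(\cdot|Z'))$ of $R_vq$ in total variation.

This expectation tends to zero as $n\to\infty$. By Lusin's theorem, the map $z\mapsto q(\cdot|z)\in L^1(\nu_v)$ is uniformly continuous on a compact set $C$ of probability arbitrarily close to one. Stone's lemma~\cite{stone} states that $\mathbb P(Z'\notin C)\le\gamma\,\mathbb P(Z\notin C)$, where $\gamma$ depends only on the dimension. Finally, $Z'\to Z$ almost surely.

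Let $e_t$ be the total variation distance between $p_t$ and the law of a level-$t$ row. Coupling the $1+n_t$ input rows gives $e_0=0$ and $e_{t+1}\le(1+n_t)e_t+b_t(n_t)$, where $b_t(n)\to0$ by the previous paragraph applied to $q=p_t$. Choose $n_{T-2},n_{T-3},\dots,n_0$, in that order, so that $b_t(n_t)\prod_{j>t}(1+n_j)\le\epsilon/(2T)$. Then every $e_t$ is at most $\epsilon/2$, and Theorem~\ref{th:cont} accounts for the other $\epsilon/2$.\hfill$\square$

\section{Proof of Theorem~\ref{th:weak}}\label{app:weak}

Put $M=1/(12\Gamma^2)$, and let $\mathcal B$ be the set of bounded probability densities $q$ with $\|q\|_{(K)}\le M$.

\subsection{One step}

Let $q\in\mathcal B$ and write
\[
R_vq=q_{V\setminus v}(1+g),\qquad g=\frac{q_{\bar v}-q_{\partial v}}{q_{\partial v}}.
\]
Both $\|q_{\bar v}-q_{\partial v}\|_\infty$ and $\|q_{\partial v}-1\|_\infty$ are at most $\Gamma\|q\|_{(K)}\le1/2$. Hence, if $g'$ is defined in the same way from $q'\in\mathcal B$,
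\begin{equation}\label{eq:g}
\|g\|_\infty\le2\Gamma\|q\|_{(K)},\qquad\|g-g'\|_\infty\le4\Gamma\|q-q'\|_{(K)}.
\end{equation}
If $v\notin A$ or $A\subset\bar v$, the step leaves the component $A$ unchanged, by Lemma~\ref{lem:basic}. Otherwise we say that $A$ is \emph{overwritten}. Since $g$ depends only on $x_{\bar v}$, an overwritten component equals
\[
(R_vq)^{[A]}=\prod_{u\in A\cap\bar v}(\mathrm{Id}-E_u)\prod_{u\in\bar v\setminus A}E_u\Big(g\sum_{C\subset\partial v}q^{[(A\setminus\bar v)\cup C]}\Big).
\]
The operator in front has norm at most $2^{|A\cap\bar v|}\le K^{|A\cap\bar v|}$ on $L^\infty$. Because $A\setminus\bar v$ is nonempty, the sum has norm at most $\Gamma K^{|A\setminus\bar v|}\|q\|_{(K)}$. With~\eqref{eq:g}, we obtain
\begin{align}
K^{-|A|}\|(R_vq)^{[A]}\|_\infty&\le2\Gamma^2\|q\|_{(K)}^2\le\|q\|_{(K)},\label{eq:inv}\\
K^{-|A|}\|(R_vq-R_vq')^{[A]}\|_\infty&\le6\Gamma^2M\|q-q'\|_{(K)}=\tfrac12\|q-q'\|_{(K)}.\label{eq:contr}
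\end{align}
In particular, on $\mathcal B$ a step increases neither $\|q\|_{(K)}$ nor $\|q-q'\|_{(K)}$.

\subsection{Part 1}

The members of $\mathcal B$ with the clique marginals of $p$ form a complete metric space under $\|q-q'\|_{(K)}$. They all have the same clique components. Every non-clique is overwritten at least once during a sweep, so by~\eqref{eq:contr} a sweep halves distances in this space. It therefore has a unique fixed point $r$. By~\eqref{eq:drop}, $r$ is fixed by each $R_v$. By~\eqref{eq:g}, $r\ge\frac12E_vr$ for each $v$, and iterating gives $r\ge2^{-N}$. Lemma~\ref{lem:hc} shows that $r=p^*$. After $s$ sweeps, and at all later times, $\|p_t-p^*\|_{(K)}\le2M2^{-s}$.

To pass to total variation, we use a Dobrushin-type coupling. Start from $X\sim p$ and $X'\sim p^*$. At a step at $v$, redraw $X_v$ and $X'_v$ from an optimal coupling of $p_t(\cdot|X_{\partial v})$ and $p^*(\cdot|X'_{\partial v})$. At time $t$, $X$ has law $p_t$ and $X'$ has law $p^*$. Suppose that, at some moment during sweep $s+1$, the two vectors disagree at each vertex with probability at most $2^{-s}$. By~\eqref{eq:g}, the next redrawn vertex disagrees with probability at most
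\[
2\Gamma\cdot2M2^{-s}+2\Gamma M\cdot\Delta2^{-s}=\frac{2+\Delta}{6\Gamma}\,2^{-s}\le2^{-s-1}.
\]
By induction, each vertex disagrees with probability at most $2^{-s}$ after $s$ sweeps. A union bound over $A$ proves part~1.

\subsection{Part 2}

For rows $X^1,\dots,X^n$, the components of the empirical density are
\[
\hat q^{[A]}(x_A)=\frac1n\sum_{i=1}^n\prod_{v\in A}\Big(\frac{\mathbf 1\{X^i_v=x_v\}}{\nu_v(x_v)}-1\Big).
\]
If $|A|=k$, the summands are bounded by $a^{-k}$, and there are at most $(N/a)^k$ choices of $(A,x_A)$. Let $\hat q_t$ be the empirical density after $t$ shuffles. Put $\xi_0=\hat q_0-p$ and $\xi_{t+1}=\hat q_{t+1}-R_{v_t}\hat q_t$. Apply~\eqref{eq:azuma} with $b=a^{-k}$ and $\lambda=2^k\epsilon$, and use $4^k\ge4k$. With $z=(N/a)e^{-n\epsilon^2/8}$, this gives
\[
\mathbb P(\|\xi_t\|_{(K)}>\epsilon)\le\min\Big\{1,\,2\sum_{k\ge1}z^k\Big\}\le4z.
\]
So, with the stated probability, $\|\xi_t\|_{(K)}\le\epsilon$ for all $t\le sN$.

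On this event we show by induction that $\|\hat q_t-p_t\|_{(K)}\le2\epsilon$. This holds at $t=0$. If it holds at time $t$, then $\hat q_t\in\mathcal B$, because $\|p_t\|_{(K)}\le M/2$ by~\eqref{eq:inv} and $2\epsilon\le M/2$. A component that is not overwritten is left exactly unchanged by both the shuffle and $R_{v_t}$. For an overwritten component, \eqref{eq:contr} bounds the new weighted error by $\frac12\cdot2\epsilon+\epsilon$. This completes the induction.

Summing the components indexed by subsets of $A$ shows that the marginals of $\hat q_{sN}$ and $p_{sN}$ on $A$ are within total variation $(1+K)^{|A|}\epsilon$. Part~1 finishes the proof.\hfill$\square$

\end{document}
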